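# The Cost of Rare-Event Simulation Under Long-Memory Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of estimating the probability of a large portfolio loss over $T$ periods. Losses per period are bounded, and the target level is attainable in a uniform sense. The events of one period change the log-transition density $r$ periods later by at most $cr^{-\gamma}$, and no Markov or affine structure is assumed. A self-tuning resampling scheme gives an unbiased estimator with bounded relative error at polynomial cost if $\gamma\ge2$, or if $\gamma>3/2$ and $c$ is small. Its cost is $\exp(O(T^{2-\gamma}))$ for all $1<\gamma<2$. We prove a matching worst-case lower bound for every algorithm that accesses the model through its transition probabilities. The bound holds for every $c>0$ when $1<\gamma\le3/2$, and for large $c$ when $3/2<\gamma<2$. For $\gamma\le1$ the worst-case cost is exponential in $T$. The lower bounds hold even if defaults can only raise later default probabilities.

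*Subject classifications:* rare-event simulation; sequential Monte Carlo; default contagion; query complexity.

## 1. Introduction

A corporate default can weaken other firms long after it occurs. Such memory complicates the estimation of large-loss probabilities, because the exponentially tilted law that importance sampling would use has no tractable transitions. Resampling offers an alternative: one simulates the original model and replicates the paths that accumulate losses. It is natural to ask how much contagion this device tolerates, and whether some other method tolerates more.

Deng, Giesecke, and Lai (2012) develop sequential importance sampling and resampling (SISR) for portfolio credit risk. They analyze logarithmic efficiency when the horizon and the loss level grow proportionally, assuming that the impact of defaults on intensities is asymptotically negligible. Their experiments suggest a much wider scope. They also point out the lack of a theory for choosing the tilting parameter in the particle scheme of Del Moral and Garnier (2005).

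This paper considers a long-horizon regime in which the impact of a default is not negligible but fades with its age. For power-law fading with exponent $\gamma$ and strength $c$, the worst-case cost changes character at $\gamma=2$, $3/2$, and $1$. Whenever $\gamma>1$, a resampling scheme that selects its own tilt has subexponential cost. Except for an intermediate range of $c$ when $3/2<\gamma<2$, which we leave open, one of two things then happens. Either the scheme has polynomial cost, or no algorithm improves on it by more than a constant factor in the exponent. The competing algorithms may evaluate transition probabilities at arbitrary histories, so they include importance sampling, splitting, and Markov chain Monte Carlo on paths.

Earlier efficiency results rely on additional structure. Chan and Lai (2011) treat Markov random walks. Cérou et al. (2011) and Whiteley et al. (2012) bound particle variances under mixing or drift conditions. Zhang et al. (2015) and Karim et al. (2022) construct importance samplers for affine and linear Hawkes processes. Cavallaro and Harris (2016) formulate and test cloning for non-Markovian processes. Zhu and Lu (2026) give upper and lower bounds for sampling in terms of a uniform error in the value function. A uniform bound of that kind yields polynomial cost here only for $\gamma\ge2$.

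The exponent $3/2$ is known in the theory of transfer operators. Cioletti et al. (2017) found it for product potentials. Johansson et al. (2023), van Enter et al. (2024), and Makhmudov (2025) construct continuous eigenfunctions for Dyson models above it. From van Enter et al. we take the idea of comparing a Gibbs measure with the product of its two halves by means of Gaussian concentration. They obtain concentration from Dobrushin's condition. Our assumption gives only non-summable bounds on Dobrushin's coefficients when $\gamma\le2$, so we prove concentration by an induction over scales. The lower bound adapts the hierarchical model of Dyson (1969). We show that, for $\gamma\le3/2$, conditioning on a large loss can create long-range order at arbitrarily small strength, and that this order can hide the dominant loss scenario.

The model is set out in §2 and the algorithm in §3. We state the results and prove the upper bounds in §4, and prove the lower bounds in §5. Limitations are discussed in §6. An appendix proves one auxiliary lemma.

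## 2. Portfolio Losses with Fading Contagion

Let $Y_t$ record the events of period $t=1,\dots,T$, such as default times, defaulting names, and recoveries. It takes values in an arbitrary measurable space. Given the history $y_{<t}$, it has a positive density $p_t(\cdot\mid y_{<t})$ with respect to a measure $\nu_t$. The loss in period $t$ is $l_t(Y_t)\in[0,1]$. We wish to estimate

$$\alpha=\mathbb P(L\ge x),\qquad L=\sum_{t=1}^T l_t(Y_t).$$

Write $\operatorname{osc}_s f$ for the supremum of $|f(y)-f(y')|$ over arguments that differ only in coordinate $s$.

**Assumption 1.** There is a function $h\ge0$ such that $\operatorname{osc}_s\log p_t\le h(t-s)$ for all $s<t$.

**Assumption 2.** There are constants $0<a<b\le1$ and $q\in(0,1)$ such that $0\le x\le aT$ and $\mathbb P(l_t(Y_t)\ge b\mid y_{<t})\ge q$ for every $t$ and every history.

We may replace $\nu_t$ by the law of $Y_t$ given one fixed history. Thus we assume that $\nu_t$ is a probability measure and that $\log p_t$ is bounded. Put

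$$H(r)=\sum_{u=r}^{T-1}h(u),\qquad D_T=\sum_{r\ge1}H(r)=\sum_{r=1}^{T-1}r\,h(r).$$

As an example, take a continuous-time portfolio of $d$ names in which defaulted names are replaced at the end of each period. Let the intensities be positive functions of time and the default history, with sum at most $\bar\lambda$. Suppose that altering period $s$ changes each log-intensity during period $t$ by at most $h_0(t-s)$. The point process likelihood then satisfies Assumption 1 with $h=(d+\bar\lambda)h_0$. No further condition is placed on heterogeneity or on contagion within a period.

For $\theta\ge0$, define the tilted measure and the Chernoff bound by

$$Z(\theta)=\mathbb Ee^{\theta L},\qquad d\mathbb Q_\theta=\frac{e^{\theta L}}{Z(\theta)}\,d\mathbb P,\qquad \bar\alpha(\theta)=e^{-\theta x}Z(\theta).$$

With $F_\theta=e^{-\theta(L-x)}I(L\ge x)\in[0,1]$, we have

$$\alpha=\bar\alpha(\theta)\,\mathbb E_{\mathbb Q_\theta}F_\theta\ \ge\ \bar\alpha(\theta)\,e^{-\theta}\,\mathbb Q_\theta(x\le L<x+1).\tag{1}$$

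## 3. Sequential Sampling and Resampling

### 3.1. Basic Algorithm

The basic scheme is SISR with sampling measure $\mathbb P$ and the weights $w_t=e^{\theta l_t}$ of Del Moral and Garnier (2005).

**Algorithm 1** (tilt $\theta$, $m$ particles). Begin with $m$ empty paths of equal weight. For $t=1,\dots,T$:

1. Draw $m$ paths independently from the current ones, with probabilities proportional to their weights.
2. Extend each by an independent draw from $p_t$, obtaining $\mathbf Y_t^{(1)},\dots,\mathbf Y_t^{(m)}$.
3. Give path $i$ the weight $w_t(Y_t^{(i)})$, and let $\bar w_t$ be the average weight.

Define the random measures

$$\eta_t=\Big(\prod_{s<t}\bar w_s\Big)\frac1m\sum_{i=1}^m w_t(Y_t^{(i)})\,\delta_{\mathbf Y_t^{(i)}}.$$

The algorithm estimates $\alpha$ by $e^{-\theta x}\eta_T(F_\theta)$, and $\bar\alpha(\theta)$ by $e^{-\theta x}\eta_T(1)$.

### 3.2. Selection of the Tilt

Let $\Theta=\log(2/q)/(b-a)$.

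**Algorithm 2** (self-tuning scheme).

1. For each multiple $\theta$ of $1/T$ in $[0,\Theta]$, make $k_0$ independent runs of Algorithm 1 with $m_0$ particles. Record the median estimate of $\bar\alpha(\theta)$.
2. Let $\hat\theta$ minimize the recorded medians.
3. Make a fresh run with tilt $\hat\theta$ and $m$ particles, and return its estimate $\hat\alpha$ of $\alpha$.

The sample sizes $k_0,m_0,m$ are given in §4.4. They depend only on $a,b,q,h,T$ and the desired accuracy. The algorithm never evaluates a density.

## 4. Efficiency Analysis

### 4.1. Results

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$. Algorithm 2 returns an unbiased estimator with $\operatorname{Var}\hat\alpha\le\varepsilon^2\alpha^2$. The number of simulated transitions is at most*

*(a) $C\varepsilon^{-2}T^6e^{16D_T}$ in general;*

*(b) $C\varepsilon^{-2}T^6$ if, for some $\delta\in(0,1]$,*

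$$\sum_{r\ge1}r^\delta H(r)^2\le(\delta/48)^4.\tag{2}$$

*The constant $C$ depends only on $a,b,q$.*

If $h$ is fixed and summable, then $D_T=o(T)$ by Kronecker's lemma, and the cost is $e^{o(T)}$. When $\alpha$ decays exponentially in $T$, this is logarithmic efficiency with all simulation effort counted.

For the lower bound, a *query* specifies any $t$ and any history $y_{<t}$, and returns the entire conditional law of $Y_t$. An algorithm may be randomized and adaptive, and computation between queries is free. One query suffices to simulate one transition.

**Theorem 2.** *Fix $0<p_-<p_+<a<1$, and let $x=aT$ and $h(r)=cr^{-\gamma}$. Suppose that either*

*(i) $0<\gamma\le3/2$ and $c>0$; or*

*(ii) $3/2<\gamma<2$ and $c\ge c_1$, where $c_1$ depends only on $\gamma,p_-,p_+,a$.*

*Consider the models satisfying Assumption 1 in which $Y_t$ consists of three default indicators and $l_t$ is the third. Require that the conditional probability of a loss always lie in $[p_-,p_+]$, and that all conditional default probabilities be nondecreasing in past defaults. Put $\zeta=\min(1,2-\gamma)$.*

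*There is $c'>0$ such that the following holds for all large $T$. Any algorithm that estimates $\alpha$ within a factor $\exp(c'T^\zeta)$, with probability at least $2/3$ on every such model, makes at least $\exp(c'T^\zeta)$ queries in expectation on one of them.*

**Corollary 1.** *Fix $0<q<a<b\le1$ and $h(r)=cr^{-\gamma}$. Over models satisfying Assumptions 1 and 2, the optimal worst-case number of queries for estimating $\alpha$ within a factor 2, with probability at least $2/3$, is as follows.*

| Decay | Strength | Cost |
|---|---|---|
| $\gamma\ge2$ | any $c>0$ | $T^{O(1)}$ |
| $3/2<\gamma<2$ | $c\le10^{-4}(\gamma-3/2)^{5/2}$ | $O(T^6)$ |
| $3/2<\gamma<2$ | $c\ge c_1$ | $\exp(\Theta(T^{2-\gamma}))$ |
| $1<\gamma\le3/2$ | any $c>0$ | $\exp(\Theta(T^{2-\gamma}))$ |
| $0<\gamma\le1$ | any $c>0$ | $\exp(\Theta(T))$ |

*Here $\Theta(\cdot)$ denotes exact order. Algorithm 2 attains the first four rows, and direct Monte Carlo attains the last.*

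*Proof.* For the lower bounds, apply Theorem 2 with $p_-=q$ and $p_+=(q+a)/2$. For the upper bounds, take $\varepsilon=1/4$ in Theorem 1 and use Chebyshev's inequality. The quantity $D_T$ is $O(1)$, $O(\log T)$, or $O(T^{2-\gamma})$ according as $\gamma>2$, $\gamma=2$, or $\gamma<2$.

In the second row take $\delta=\gamma-3/2$. Then $H(r)\le3cr^{1-\gamma}$, so the left side of (2) is at most $9c^2\sum_r r^{-1-\delta}\le18c^2/\delta\le(\delta/48)^4$. The last row follows from $\alpha\ge q^T$. ∎

### 4.2. Decoupling the Past from the Future

Let $I\subset\{1,\dots,T\}$ be an interval. A probability measure $\mu$ on the coordinates in $I$ is *admissible* if

$$d\mu\ \propto\ \exp\Big(\sum_{t\in I}U_t\Big)\prod_{t\in I}d\nu_t,$$

where $U_t$ is bounded, depends only on coordinates $s\le t$ in $I$, and satisfies $\operatorname{osc}_sU_t\le h(t-s)$ for $s<t$. The measure $\mathbb Q_\theta$ is admissible, with $U_t=\log p_t+\theta l_t$.

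Call $f$ a *boundary function* on $I$ if $\operatorname{osc}_sf\le H(\max I+1-s)$ for all $s\in I$. Define

$$\psi(\lambda)=\sup\,\log\mathbb E_\mu e^{\lambda(f-\mathbb E_\mu f)},\qquad \Delta=\psi(4),$$

where the supremum runs over all intervals, admissible measures, and boundary functions. The function $\psi$ is even and convex, and $\psi(0)=0$. Hence $\psi(2)\le\Delta/2$ and $\psi(1)\le\Delta/4$. A boundary function has total oscillation at most $D_T$, so

$$\Delta\le4D_T.\tag{3}$$

Now cut $I$ into consecutive intervals $I_0,\dots,I_k$, the last of which may be empty. Let $z_i$ denote the coordinates in $I_i$, and let $A_i(z_{<i},z_i)=\sum_{t\in I_i}U_t$. Define recursively

$$\bar A_i(z_i)=\int A_i\,d\mu_0\cdots d\mu_{i-1},\qquad d\mu_i=Z_i^{-1}e^{\bar A_i}\prod_{t\in I_i}d\nu_t,\qquad W_i=A_i-\bar A_i,$$

where $\bar A_0=A_0$ and $Z_i$ normalizes $\mu_i$. Averaging does not increase oscillations, so every $\mu_i$ is admissible.

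**Lemma 1.** *The normalizing constant of $\mu$ is at least $\prod_iZ_i$. If $z_i$ and $z_i'$ have law $\mu_i$ and are all independent, then*

$$\mathbb E\exp\sum_{i=0}^k\big[W_i(z_{<i},z_i)+W_i(z_{<i},z_i')\big]\le e^{k\Delta/2}.\tag{4}$$

*Proof.* For each value of its last argument, $W_i$ has mean zero in $z_{<i}$. The normalizing constant equals $(\prod_iZ_i)\,\mathbb E\exp\sum_iW_i$, so Jensen's inequality gives the first claim.

Let $G_0$ be the exponent in (4), and let $G_j$ be its average over $z_0,\dots,z_{j-1}$. The terms with $i\le j$ vanish in $G_j$, and in particular $G_k=0$. The remaining terms depend on $z_j$ only through two averaged copies of each $U_t$ with $t>\max I_j$. Hence $G_j/2$ is a boundary function of $z_j$ when the other variables are fixed, and

$$\int e^{G_j}\,d\mu_j\le e^{\psi(2)}e^{G_{j+1}}.$$

Apply this for $j=0,\dots,k-1$. ∎

For a single cut, write $\pi=\mu_0\otimes\mu_1$ and $W=W_1$. Then

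$$\frac{d\mu}{d\pi}=\frac{e^W}{\mathbb E_\pi e^W},\tag{5}$$

and each $W(\cdot,z_1)$ is a boundary function on $I_0$ with $\mu_0$-mean zero. In particular, $1\le\mathbb E_\pi e^{\lambda W}\le e^{\psi(\lambda)}$.

### 4.3. Concentration Under Weak Contagion

For power-law fading with $\gamma<2$, the bound (3) grows like a power of $T$. We show that $\Delta$ nevertheless stays bounded under (2).

Let $\|f\|_\mu$ be the least $\sigma\ge0$ such that $\mathbb E_\mu e^{\lambda(f-\mathbb E_\mu f)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The next lemma is proved in the appendix.

**Lemma 2.** *Let $f$ and $W$ be bounded, and suppose $\|W\|_\pi\le\epsilon_0\le1/16$. If $d\mu\propto e^Wd\pi$, then $\|f\|_\mu^2\le(1+16\sqrt{\epsilon_0})\,\|f\|_\pi^2$.*

A *splitting tree* of an interval is obtained by cutting it into two nonempty intervals and repeating until only singletons remain. Let $d(s)$ be the depth of $\{s\}$ in the tree.

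**Proposition 1.** *Assume (2), and let $\kappa=1+\delta/3$. For every admissible $\mu$ on an interval $I$, every splitting tree of $I$, and every bounded $f$,*

$$\|f\|_\mu^2\le\frac14\sum_{s\in I}\kappa^{d(s)}(\operatorname{osc}_sf)^2.\tag{6}$$

*Moreover, $\Delta\le1$.*

*Proof.* Set $\epsilon_0=(\delta/48)^2$, so that $\kappa=1+16\sqrt{\epsilon_0}\le2^{\delta/2}$.

We first show that, if (6) holds for all splitting trees of $I$, then every boundary function $g$ on $I$ satisfies

$$\|g\|_\mu\le\epsilon_0.\tag{7}$$

Label each site by $r=\max I+1-s$. Cut off the groups $\{2^j\le r<2^{j+1}\}$ in the order $j=0,1,\dots$, and split each group by repeated bisection. A site in group $j$ has depth at most $2j+1$, so $\kappa^{d(s)}\le\kappa r^\delta$. By (6) and (2),

$$\|g\|_\mu^2\le\frac\kappa4\sum_rr^\delta H(r)^2\le\epsilon_0^2.$$

We now prove (6) by induction on $|I|$, simultaneously for all admissible measures and all trees. For $|I|=1$ it is Hoeffding's lemma. Otherwise, let the first cut of the given tree produce $I_0$ and $I_1$, and use (5). The induction hypothesis gives (7) on $I_0$. Since $W$ is centered for each $z_1$, it follows that $\|W\|_\pi\le\epsilon_0$.

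Integrating first over $z_0$ and then over $z_1$, and applying the induction hypothesis to the two subtrees, gives

$$\|f\|_\pi^2\le\sup_{z_1}\|f(\cdot,z_1)\|_{\mu_0}^2+\Big\|\int f\,d\mu_0\Big\|_{\mu_1}^2\le\frac14\sum_{s\in I}\kappa^{d(s)-1}(\operatorname{osc}_sf)^2.$$

Lemma 2 now gives (6). Hence (7) holds on every interval, and $\Delta\le8\epsilon_0^2\le1$. ∎

The freedom to choose the tree is what closes the induction. Each cut costs a factor $\kappa$, but the sites that matter most to the future can be placed at small depth.

### 4.4. Proof of Theorem 1

The quantity $\Delta$ controls both the particle variance and the slack in the Chernoff bound.

**Lemma 3.** *If $0\le F\le1$ and $m\ge Te^{\theta+\Delta/2}$, then $\mathbb E\eta_T(F)=\mathbb E(e^{\theta L}F)$ and*

$$\operatorname{Var}\eta_T(F)\le\frac{2Te^{\theta+\Delta/2}}{m}\,Z(\theta)^2.$$

*Proof.* We use the coalescent expansion of Cérou et al. (2011). Let $K_t$ be the kernel that extends a path with density $w_tp_t$. Given the first $t-1$ stages, the new particles are independent and identically distributed. The conditional mean of $\eta_t$ is therefore $\eta_{t-1}K_t$, which proves unbiasedness. The conditional mean of $\eta_t\otimes\eta_t$ is

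$$(\eta_{t-1}\otimes\eta_{t-1})\big[(1-m^{-1})K_t\otimes K_t+m^{-1}C_t\big],$$

where $C_tg(u,u')=\int K_t(u,dy)\,w_t(y_t)\,g(y,y)$.

Expand the product of these operators over $t$. The term containing no $C_t$ contributes at most $(\mathbb E\eta_T(F))^2$ to the second moment.

Consider a term with $C_t$ at the times $t_1<\dots<t_k$. Because $1\le w_t\le e^\theta$, the kernel $C_t$ is at most $e^\theta$ times the kernel that applies $K_t\otimes K_t$ and then overwrites the second path with the first. Cut $\{1,\dots,T\}$ after $t_1,\dots,t_k$ and apply §4.2 to $\mathbb Q_\theta$. The total mass of this term is at most

$$\Big(\frac{e^\theta}m\Big)^k\int\prod_{i=0}^k e^{A_i(z_{<i},z_i)+A_i(z_{<i},z_i')}\,d\nu(z)\,d\nu(z')\le\Big(\frac{e^{\theta+\Delta/2}}m\Big)^kZ(\theta)^2,$$

where $\nu=\bigotimes_t\nu_t$ and the inequality uses both parts of Lemma 1. Summing over nonempty sets of times bounds the variance by $Z(\theta)^2[(1+e^{\theta+\Delta/2}/m)^T-1]$. Finally, $e^u-1\le2u$ on $[0,1]$. ∎

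**Lemma 4.** *Under Assumption 1, if $\mathbb Q_\theta(L\ge x)=1/2$, then*

$$\mathbb Q_\theta(x\le L<x+1)\ge\frac{e^{-3\Delta/2}}{16T^2}.$$

*Proof.* The argument is a form of the canonical path method (Jerrum and Sinclair 1989). Let $\Gamma=\{x\le L<x+1\}$. Draw $Y$ and $Y'$ independently from $\mathbb Q_\theta$, and put $V^t=(Y_{\le t},Y'_{>t})$. With probability $1/4$ we have $L(V^0)<x\le L(V^T)$. Consecutive values of $L(V^t)$ differ by at most 1. Hence $\Pr(V^t\in\Gamma)\ge1/(4T)$ for some $t\in\{1,\dots,T\}$. If $t=T$, we are done.

Otherwise, cut after $t$. Let $\varrho=d\mathbb Q_\theta/d\pi$ as in (5), and let $\varrho_0,\varrho_1$ be its marginal densities. Then $V^t$ has density $\varrho_0\varrho_1$ with respect to $\pi$. Two applications of the Cauchy–Schwarz inequality, followed by Jensen's inequality for each marginal, give

$$\Pr(V^t\in\Gamma)^2\le\mathbb Q_\theta(\Gamma)\,\mathbb E_\pi\frac{\varrho_0^2\varrho_1^2}{\varrho}\le\mathbb Q_\theta(\Gamma)\,(\mathbb E_\pi\varrho^4)\,(\mathbb E_\pi\varrho^{-2})^{1/2}.$$

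By (5), $\mathbb E_\pi\varrho^4\le e^\Delta$ and $\mathbb E_\pi\varrho^{-2}\le e^{2\psi(1)+\psi(2)}\le e^\Delta$. ∎

We can now prove the theorem. Set $\bar\Delta=4D_T$ in case (a) and $\bar\Delta=1$ in case (b). By (3) and Proposition 1, $\Delta\le\bar\Delta$.

Assumption 2 gives $\alpha\ge q^T$ and $Z(\Theta)\ge(qe^{\Theta b})^T$. Thus $\mathbb Q_\Theta(L<x)\le e^{\Theta aT}/Z(\Theta)\le2^{-T}$. If $\alpha\le1/2$, continuity provides $\theta^*\in[0,\Theta]$ with $\mathbb Q_{\theta^*}(L\ge x)=1/2$. Then (1) and Lemma 4 give

$$\bar\alpha(\theta^*)\le16T^2e^{\Theta+3\bar\Delta/2}\,\alpha.\tag{8}$$

If $\alpha>1/2$, then (8) holds with $\theta^*=0$. Since $|(\log\bar\alpha)'|\le T$, some grid point has Chernoff bound at most $e\,\bar\alpha(\theta^*)$.

Take $m_0=\lceil64Te^{\Theta+\bar\Delta/2}\rceil$. By Lemma 3, a pilot estimate has relative error above $1/2$ with probability at most $1/8$. A median of $k_0$ estimates has such an error with probability at most $2^{k_0}8^{-k_0/2}=2^{-k_0/2}$. Let $k_0=O(T)$ be the least odd integer with

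$$(\Theta T+1)\,2^{-k_0/2}\le(qe^{-\Theta})^{2T}.$$

If every median has relative error at most $1/2$, then $\bar\alpha(\hat\theta)\le3e\,\bar\alpha(\theta^*)$. In any event, $\bar\alpha(\hat\theta)\le e^{\Theta T}\le(e^\Theta/q)^T\alpha$. Therefore

$$\mathbb E\,\bar\alpha(\hat\theta)^2\le9e^2\,\bar\alpha(\theta^*)^2+\alpha^2.$$

The final run is unbiased given $\hat\theta$. For $m\ge m_0$, Lemma 3 and (8) yield $\operatorname{Var}\hat\alpha\le C'T^5e^{4\bar\Delta}\alpha^2/m$, where $C'$ depends only on $\Theta$. Choose $m=\max\{m_0,\lceil C'\varepsilon^{-2}T^5e^{4\bar\Delta}\rceil\}$. The final run uses $mT$ transitions, and the pilot runs use $O(T^4e^{\bar\Delta/2})$. This proves Theorem 1. ∎

## 5. A Lower Bound for All Algorithms

We construct many independent stretches of time. Under the tilted measure, one of two sectors has a substantial excess of defaults in a positive fraction of these stretches. A hidden choice of one sector per stretch then triggers extra losses. This changes $\alpha$ greatly but is almost invisible to any one query.

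The model class grows as $\gamma$ decreases, so we may assume $1\le\gamma<2$. Put $g=\max(\gamma,3/2)$.

### 5.1. A Primary–Secondary Model

Following the primary–secondary structure of Jarrow and Yu (2001), let $Y_t=(X_t^+,X_t^-,N_t)$. The variables $X_t^\pm\in\{-1,1\}$ indicate defaults in two outside sectors, with $1$ denoting default. They are i.i.d. under $\mathbb P$, with a law chosen below. The portfolio loss is $N_t\in\{0,1\}$.

Fix $p=(p_-+p_+)/2$, and let $\theta>0$ solve $pe^\theta/(1-p+pe^\theta)=a$. Define $\varphi$ and $\varphi^*$ by

$$1+(e^\theta-1)\varphi(u)=e^u\big(1+(e^\theta-1)p\big),\qquad \varphi^*(u)=\frac{e^\theta\varphi(u)}{1+(e^\theta-1)\varphi(u)}.$$

Both are strictly increasing, with $\varphi(0)=p$ and $\varphi^*(0)=a$. Choose $u_0\in(0,1)$ and $a'$ such that $\varphi$ maps $[-2u_0,2u_0]$ into $[p_-,p_+]$ and $p_+<a'<\varphi^*(-u_0)$. Let $C_\varphi$ be a Lipschitz constant for $\log\varphi$ and $\log(1-\varphi)$ on this interval.

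A *field* is a family of functions $u_t(X_{<t})\in[-2u_0,2u_0]$. It defines the model in which, given the past, $N_t$ is Bernoulli with parameter $\varphi(u_t)$ and is independent of $X_t^\pm$. This model belongs to the class of Theorem 2 if each $u_t$ is nondecreasing and $C_\varphi\operatorname{osc}_su_t\le c(t-s)^{-\gamma}$.

Summing over the $N_t$ shows that

$$\mathbb Q_\theta(X)\ \propto\ \mathbb P(X)\exp\sum_tu_t(X_{<t}).\tag{9}$$

Given $X$, the $N_t$ are independent under $\mathbb Q_\theta$, with parameters $\varphi^*(u_t)$.

For a set $B$ of periods, write

$$S_B^\pm=\sum_{s\in B}X_s^\pm,\qquad M_B=\frac{S_B^+-S_B^-}2,\qquad R_B=\frac{S_B^++S_B^-}2.$$

### 5.2. Long-Range Order Under the Tilted Measure

For an integer $n_0\ge1$ and a number $J>0$, set $n_j=n_02^j$ and $J_j=J2^{-j(g-1)}$. Fix a top level $j_1$ and let $n=n_{j_1}$. For $j\le j_1$, partition $\{1,\dots,n\}$ into intervals of length $n_j$, called level-$j$ blocks.

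We define a field on $2n$ periods, which we call a *stretch*. Each level-$j$ block $B$ adds

$$\frac1{n_j}\log\frac{e^{J_jS_B^+}+e^{J_jS_B^-}}2=\frac{\log\cosh(J_jM_B)+J_jR_B}{n_j}\tag{10}$$

to $u_t$ in each of the $n_j$ periods that follow $B$. This field is nondecreasing and is symmetric in the two sectors.

At most one block per level contributes to a given period, so $|u_t|\le\sum_jJ_j\le4J$. Level $j$ contributes at most $2J_j/n_j=2Jn_0^{g-1}n_j^{-g}$ to $\operatorname{osc}_su_t$, and only when $t-s<2n_j$. Summing the geometric series gives $\operatorname{osc}_su_t\le16Jn_0^{g-1}(t-s)^{-g}$. We therefore require

$$J\le u_0/4,\qquad 16C_\varphi Jn_0^{g-1}\le c.\tag{11}$$

Let $\bar J=\sum_{j\le j_1}J_j$, and choose $\mathbb P(X_t^\pm=\xi)\propto e^{-\bar J\xi/2}$ for $\xi\in\{-1,1\}$. In (9), this choice cancels the terms $J_jR_B$ from (10). The tilted law of $(X_s^\pm)_{s\le n}$ is thus proportional to

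$$\prod_{j\le j_1}\ \prod_{B\text{ of level }j}\cosh(J_jM_B).\tag{12}$$

**Lemma 5.** *Under (i) or (ii) of Theorem 2, there exist $n_0$ and $J$ satisfying (11), a level $j_0$, and $\rho>0$ such that, for every $j_1\ge j_0$, the law (12) satisfies $\mathbb E|M_{\{1,\dots,n\}}|\ge5\rho n$.*

*Proof.* Let $M^{(j)}$ denote $M_{\{1,\dots,n_j\}}$ under (12) with top level $j$. Its law is symmetric. Put $V_j=\mathbb E(M^{(j)})^2$ and $\chi_j(\lambda)=\log\mathbb Ee^{\lambda M^{(j)}}$.

*Step 1: large fluctuations at one scale.* The variable $M^{(j)}$ is half the sum of the $2n_j$ spins $X_s^+$ and $-X_s^-$. Write each factor of (12) as $\cosh(J_iM_B)=\frac12\sum_{\sigma_B=\pm1}e^{J_i\sigma_BM_B}$. This exhibits (12) as a marginal of a zero-field Ising model with nonnegative couplings.

In such a model, every two-spin correlation is nondecreasing in every coupling, by Griffiths' second inequality (Kelly and Sherman 1968). Take two distinct spins whose smallest common block $B$ has level $i$, and delete all couplings except the two that join them to $\sigma_B$. Their original correlation is thus at least $\tanh^2(J_i/2)\ge J_i^2/16$. Each spin has at least $n_i$ such partners at level $i$, counting itself when $i=0$. With $e_i=n_iJ_i^2$, we obtain

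$$J_j^2V_j\ge\frac{e_j}{32}\sum_{i\le j}e_i.$$

Let $A_*=4/(2^{2-g}-1)$. We choose the parameters so that

$$J_{j_0}\sqrt{V_{j_0}}\ge A_*.\tag{13}$$

In case (i), $g=3/2$. Take $n_0=1$ and $J=\min\{u_0/4,\,c/(16C_\varphi)\}$. Then $e_i=J^2$ for every $i$, so (13) holds once $(j_0+1)J^4\ge32A_*^2$.

In case (ii), take $J=u_0/4$, $j_0=0$, and $n_0$ with $(n_0J^2)^2\ge32A_*^2$. Define $c_1=16C_\varphi Jn_0^{g-1}$. Condition (11) holds in both cases.

*Step 2: propagation to all larger scales.* Set $s_{j_0}=\sqrt{V_{j_0}}$ and $s_j=2(s_{j-1}-1/J_j)$ for $j>j_0$. We claim that

$$\chi_j(\lambda)\ge\lambda s_j-1\qquad(\lambda\ge0,\ j\ge j_0).\tag{14}$$

The map $y\mapsto\cosh(\lambda\sqrt y)$ is convex, so $\chi_{j_0}(\lambda)\ge\log\cosh(\lambda s_{j_0})$. This gives (14) at level $j_0$.

The law at level $j$ consists of two independent copies of the law at level $j-1$, reweighted by $\cosh(J_jM)$. Hence

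$$\chi_j(\lambda)\ge2\big[\chi_{j-1}(\lambda+J_j)-\chi_{j-1}(J_j)\big]-\log2\ge2\lambda\,\frac{\chi_{j-1}(J_j)}{J_j}-1\ge\lambda s_j-1.$$

The middle step uses convexity and $\chi_{j-1}(0)=0$. This proves (14).

The products $n_jJ_j$ grow by a factor $2^{2-g}$ per level. By (13),

$$\frac{s_j}{n_j}\ge\frac{s_{j_0}}{n_{j_0}}-\sum_{i>j_0}\frac2{n_iJ_i}=\frac{s_{j_0}}{n_{j_0}}-\frac{A_*}{2n_{j_0}J_{j_0}}\ge\frac{s_{j_0}}{2n_{j_0}}=:\beta_0.$$

Take $\lambda=2/(\beta_0n_j)$ in (14). Since $|M^{(j)}|\le n_j$ and $\cosh$ is convex,

$$e\le\mathbb E\cosh(\lambda M^{(j)})\le1+\cosh(2/\beta_0)\,\frac{\mathbb E|M^{(j)}|}{n_j}.$$

The lemma follows with $5\rho=1/\cosh(2/\beta_0)$. ∎

### 5.3. Proof of Theorem 2

**A base model.** Choose $\tau\in(0,1/2)$ so small that

$$\tau+(1-\tau)\varphi^*(-u_0)<a<(1-\tau)\varphi^*(u_0).\tag{15}$$

Let $C_1\ge n_{j_0}$ be a constant to be fixed below. Let $n$ be the least $n_j\ge C_1T^{\gamma-1}$, and put $k=\lfloor\tau T/(2n)\rfloor$. For large $T$,

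$$\frac{\tau T}4\le kn\le\frac{\tau T}2,\qquad \frac{\tau T^{2-\gamma}}{8C_1}\le k\le\frac{T^{2-\gamma}}{C_1}.$$

Fill the first $2kn$ periods with $k$ copies of the stretch. In the remaining $T'\ge(1-\tau)T$ *final periods*, use a constant field $u_*\in[-u_0,u_0]$.

By (15) and the law of large numbers, $\mathbb Q_\theta(L\ge x)$ tends to 0 when $u_*=-u_0$, and to 1 when $u_*=u_0$. For large $T$ we can thus choose $u_*$ to make it exactly $1/2$. Denote the resulting model by $\mathbb P_*$, its tilt by $\mathbb Q_*$, and its tail probability by $\alpha_*$.

This model satisfies Assumption 1 with the truncated kernel $cr^{-g}I(r<2n)$. For that kernel, (3) gives $\Delta=O(n^{2-g})=o(k)$, because $(\gamma-1)(2-g)<2-\gamma$. Lemma 4 then shows, uniformly over events $E$, that

$$\mathbb P_*(E\mid L\ge x)\le\frac{\mathbb Q_*(E)}{\mathbb E_{\mathbb Q_*}F_\theta}\le e^{o(k)}\,\mathbb Q_*(E).\tag{16}$$

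Let $S_i^\pm,M_i,R_i$ be the sums over the first $n$ periods of stretch $i$, and let $R=\sum_iR_i$. Let $\bar N$ be the average of $N_t$ over the final periods. Define

$$G=\Big\{\sum_i|M_i|\ge4\rho kn,\quad R\ge-\rho kn,\quad\bar N\ge a'\Big\}.$$

Under $\mathbb Q_*$ the stretches are independent, and their first halves have the law (12). That law depends only on the differences $X_s^+-X_s^-$. Given these, the summands $(X_s^++X_s^-)/2$ of $R$ are independent, symmetric, and bounded by 1. Hoeffding's inequality gives

$$\mathbb Q_*(|R|>\rho kn)\le2e^{-\rho^2\tau T/8}.\tag{17}$$

Together with Lemma 5, Hoeffding's inequality also gives $\mathbb Q_*(\sum_i|M_i|<4\rho kn)\le e^{-2\rho^2k}$. Since $\varphi^*(u_*)\ge\varphi^*(-u_0)>a'$, the probability $\mathbb Q_*(\bar N<a')$ is exponentially small in $T$. By (16), $\mathbb P_*(G\mid L\ge x)\ge1/2$ for large $T$.

For $v\in\{-1,1\}^k$, let $G_v=G\cap\{v_iM_i\ge0\text{ for all }i\}$. Exchanging the sectors within stretch $i$ reverses $M_i$ and preserves $\mathbb P_*$, $L$, and $G$. The events $G_v$ cover $G$, so

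$$\mathbb P_*(G_v,\ L\ge x)\ge2^{-k-1}\alpha_*\qquad\text{for every }v.\tag{18}$$

**The hidden scenario.** Define

$$f_0=(R-\rho kn)_+,\qquad f_v=\max\Big\{f_0,\ R+\sum_iv_iM_i-2\rho kn\Big\}.$$

Each $R_i+v_iM_i$ equals $S_i^+$ or $S_i^-$, so both functions are nondecreasing in $X$. They take values in $[0,T]$, and their oscillation in any one period is at most 2. Put

$$\beta=\min\Big\{u_0,\ \frac c{2C_\varphi},\ \frac{\rho^2\tau}{16C_\varphi}\Big\}.$$

Obtain $\mathbb P_0$ and $\mathbb P_v$ from $\mathbb P_*$ by adding $\beta T^{-\gamma}f_0$ and $\beta T^{-\gamma}f_v$, respectively, to the field in the final periods. The new fields lie in $[-u_0,2u_0]$ there and satisfy $C_\varphi\operatorname{osc}_su_t\le cT^{-\gamma}$. All these models therefore belong to the class of Theorem 2. Let $\alpha_0$ and $\alpha_v$ be their tail probabilities.

The ratio $d\mathbb P_0/d\mathbb P_*$ equals 1 unless $R>\rho kn$. It never exceeds $\exp(C_\varphi\beta T^{2-\gamma})\le\exp(\rho^2\tau T/16)$. By (16) and (17), $\alpha_0\le2\alpha_*$ for large $T$.

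On $G_v$ we have $f_v\ge\rho kn\ge\rho\tau T/4$. Therefore, on $G_v$,

$$\log\frac{d\mathbb P_v}{d\mathbb P_*}=T'\int_{u_*}^{u_*+\beta T^{-\gamma}f_v}\frac{\varphi'(u)\,(\bar N-\varphi(u))}{\varphi(u)(1-\varphi(u))}\,du\ \ge\ c_2T^{2-\gamma},$$

where $c_2=\beta\rho\tau(a'-p_+)\min_{|u|\le2u_0}\varphi'(u)/8$. This constant does not depend on $C_1$, so we may now fix $C_1=\max\{n_{j_0},4/c_2\}$. By (18), for large $T$ and every $v$,

$$\frac{\alpha_v}{\alpha_0}\ge2^{-k-2}\exp(c_2T^{2-\gamma})\ge\exp(c_2T^{2-\gamma}/2).\tag{19}$$

**Indistinguishability.** We finish with a standard hidden-set argument, as used for example by Svitkina and Fleischer (2011). A query receives different answers from $\mathbb P_0$ and $\mathbb P_v$ only if it concerns a final period and its history satisfies $\sum_iv_iM_i>\rho kn$. Every history has $|M_i|\le n$. For a fixed query and a uniformly random $v$, this event has probability at most $e^{-\rho^2k/2}$.

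Run the algorithm on $\mathbb P_0$ and on $\mathbb P_v$ with the same random seed, taking $v$ uniform and independent of the seed. Let $\omega$ be the expected number of queries on $\mathbb P_0$. Those queries do not depend on $v$, so the two runs differ with probability at most $\omega e^{-\rho^2k/2}$.

Both runs succeed simultaneously with probability at least $1/3$. If $c'<c_2/4$, then (19) forces two successful outputs to differ. Hence

$$\omega\ge\tfrac13e^{\rho^2k/2}\ge\tfrac13\exp\Big(\frac{\rho^2\tau}{16C_1}\,T^{2-\gamma}\Big).$$

Decreasing $c'$ completes the proof. ∎

## 6. Conclusion

Under Assumptions 1 and 2, resampling on the loss alone has subexponential cost for every summable contagion kernel. For power-law kernels, $\gamma=2$ is the boundary for polynomial cost at all strengths. The value $\gamma=3/2$ is the boundary for polynomial cost at some positive strength, and $\gamma=1$ is the boundary for subexponential cost. In the hard regimes with $\gamma>1$, no choice of sampling measure or weights, computed from transition probabilities, improves the order of the worst-case exponent.

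The results have several limits. For $3/2<\gamma<2$ and intermediate $c$, we have only the upper bound $\exp(O(T^{2-\gamma}))$. The hard models are time-inhomogeneous, and particular parametric families may be much easier. The constants and the power $T^6$ have not been optimized, and we make no claim about practical running times. Finally, our setting has bounded losses per period and fading influence. It complements the growing portfolio without replacement studied by Deng et al. (2012) and does not contain it.

## Appendix

*Proof of Lemma 2.* Center $f$ and $W$ under $\pi$. If $\|f\|_\pi=0$, then $f$ is almost surely constant and there is nothing to prove, so scale $f$ to have $\|f\|_\pi=1$. Hölder's inequality gives $\|\lambda f+W\|_\pi\le|\lambda|+\epsilon_0$, and Jensen's inequality gives $\mathbb E_\pi e^{\lambda f+W}\ge1$. Thus the convex function $\Lambda(\lambda)=\log\mathbb E_\mu e^{\lambda f}$ satisfies

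$$\lambda\Lambda'(0)\le\Lambda(\lambda)\le\tfrac12(|\lambda|+\epsilon_0)^2.$$

Taking $\lambda=\pm\epsilon_0$ shows that $|\Lambda'(0)|\le2\epsilon_0$. For $|\lambda|\ge\sqrt{\epsilon_0}$, it follows that

$$\Lambda(\lambda)-\lambda\Lambda'(0)\le\tfrac12\lambda^2+3\epsilon_0|\lambda|+\tfrac12\epsilon_0^2\le\tfrac12\lambda^2(1+7\sqrt{\epsilon_0}).$$

For $|\lambda|\le\sqrt{\epsilon_0}$, put $\xi=\lambda f+W$, so that $\|\xi\|_\pi\le2\sqrt{\epsilon_0}$. Then

$$\mathbb E_\pi(e^\xi-1)^2\le\mathbb E_\pi e^{2\xi}-1\le e^{8\epsilon_0}-1\le16\epsilon_0.$$

We also have $\mathbb E_\pi f^2\le1$, and the tail bound $\pi(|f|>y)\le2e^{-y^2/2}$ gives $\mathbb E_\pi f^4\le16$. Hence

$$\Lambda''(\lambda)\le\frac{\mathbb E_\pi f^2e^\xi}{\mathbb E_\pi e^\xi}\le1+(\mathbb E_\pi f^4)^{1/2}\big(\mathbb E_\pi(e^\xi-1)^2\big)^{1/2}\le1+16\sqrt{\epsilon_0}.$$

Taylor's theorem gives the required bound on this range as well. ∎
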